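\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cB{{\cal B}}
\def\bPhi{\bar\Phi}
\newcommand{\rem}{\medskip\noindent{\bf Remarks.}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\qed}{\quad\hbox{\vrule width 4pt height 6pt depth 1.5pt}}

\begin{document}

\title{On the Failure Probability of the Dantzig Selector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how often constrained $\ell_1$ minimization can fail
under Gaussian noise. Cai, Xu and Zhang bound the error of the Dantzig selector
at the threshold $\sigma\sqrt{2\log p}$ outside an event of probability
$O((\log p)^{-1/2})$. We show that for sparsity $k=p^{o(1)}$ the worst-case
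probability that their bound fails is $(k\log p)^{-\Theta(k)}$. The lower bound
survives multiplying the error bound by any constant, and it holds for matrices
whose restricted isometry constants tend to zero. Thus the polynomially small
failure probabilities known for the Lasso do not hold for the Dantzig selector.
The main tool is an exact formula, for a wide range of thresholds, for the
worst-case tail exponent of the $\ell_1$ norm of the Dantzig selector on pure
noise. We also find the exact exponent of large $\ell_2$ errors under mutual
incoherence, and the asymptotic failure probability of $\ell_1$ minimization
with an $\ell_2$ constraint.
\end{abstract}

\section{Introduction}

A guarantee for sparse recovery from randomly corrupted measurements has three
parts: a condition on the matrix, a bound on the error, and the probability with
which the bound holds. For constrained $\ell_1$ minimization the first two have
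been sharpened many times. This paper is about the third.

Consider the model
\begin{equation}\label{model}
y=F\beta+z,\qquad z\sim N(0,\sigma^2I_n),
\end{equation}
where $F\in\R^{n\times p}$ has columns of unit length and $\beta\in\R^p$ has at
most $k$ nonzero entries. By scaling we take $\sigma=1$ throughout. The Dantzig
selector $\hat\beta$ of Cand\`es and Tao \cite{CT} is a solution of
\[
(DS)\quad \min\|\gamma\|_1\quad\mbox{subject to}\quad
\|F^T(y-F\gamma)\|_\infty\le\lambda .
\]
The standard choice of $\lambda$ is the universal threshold $\sqrt{2\log p}$.

Cai, Xu and Zhang \cite{CXZ} treat Gaussian noise by reducing it to bounded
noise. If $\|F^Tz\|_\infty\le\lambda$, then $\beta$ is feasible, and under the
condition
\begin{equation}\label{cond}
\delta_{1.5k}+\theta_{k,1.5k}<1
\end{equation}
they deduce $\|\hat\beta-\beta\|_2\le C_1\lambda\sqrt k$. (The constants $\delta$
and $\theta$ are recalled in Section \ref{sec:prelim}.) At the universal
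threshold this argument discards an event whose probability can be of order
$(\log p)^{-1/2}$. Condition (\ref{cond}) was later relaxed, and Cai and
A.~Zhang \cite{CZ1,CZ2} reached sharp conditions such as
$\delta_k+\theta_{k,k}<1$. These papers discard the same event. Bickel, Ritov and
Tsybakov \cite{BRT} make it smaller by raising $\lambda$.

For the Lasso, the corresponding loss is known to be an artifact of the proof.
Bellec, Lecu\'e and Tsybakov \cite{BLT} obtained failure probabilities
$p^{-ck}$ with a tuning parameter that does not depend on the confidence level.
Bellec and Tsybakov \cite{BT} showed that the prediction error of the Lasso has
Gaussian concentration for every matrix and every tuning parameter. The two
estimators behave alike in many respects \cite{BRT}, so one may expect the same
of the Dantzig selector.

We show that the probability in \cite{CXZ} can be improved, but by much less than
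this. For $k=p^{o(1)}$, the worst-case probability that the error bound fails is
\[
(k\log p)^{-\Theta(k)} .
\]
For fixed $k$ this is a power of $\log p$, and no larger constant in place of
$C_1$ turns it into a power of $p$. Behind this result is an exact one. Let $R$
be the $\ell_1$ norm of the Dantzig selector when $\beta=0$. Then for
$\lambda=\sqrt{2\log p}$ and each fixed $s>0$,
\begin{equation}\label{headline}
\sup_F P(R\ge s\lambda)=(\log p)^{-3s-3/2+o(1)},
\end{equation}
whereas for orthonormal columns the probability is at most $e\,p^{-2s}$. The upper
bound in (\ref{headline}) needs no condition on $F$ beyond unit columns. The
lower bound is attained by nearly orthogonal matrices with $n\ll p$. We know of
no earlier lower bound of this kind.

The extremal matrices are simple. All columns share a weak common component, and
a few columns carry slightly more of it than the rest. A moderately large noise
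value in the common direction pushes many constraints just past the threshold.
The cheapest repair in the $\ell_1$ norm is then to put large coefficients on
those few columns.

Section \ref{sec:prelim} fixes notation and proves two inequalities valid for
all matrices. Section \ref{sec:pure} solves the pure noise case for general
thresholds. Section \ref{sec:sparse} passes to sparse signals, under restricted
isometry and under mutual incoherence. Section \ref{sec:l2} treats the second
estimator of \cite{CXZ}, for which the reduction to bounded noise turns out to
lose nothing in probability. Two technical proofs are left to the Appendix.

\section{Preliminaries}\label{sec:prelim}

Every matrix $F$ in this paper has unit columns $f_1,\dots,f_p$, and $G=F^TF$. As
in \cite{CXZ}, $v_{\max(k)}$ keeps the $k$ entries of $v$ that are largest in
absolute value, and $v_{-\max(k)}=v-v_{\max(k)}$. The restricted isometry
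constant $\delta_k$ and the restricted orthogonality constant $\theta_{k,k'}$
are the least numbers with
\[
\big|\|Fc\|_2^2-\|c\|_2^2\big|\le\delta_k\|c\|_2^2,\qquad
|\langle Fc,Fc'\rangle|\le\theta_{k,k'}\|c\|_2\|c'\|_2
\]
for all $k$-sparse $c$ and $k'$-sparse $c'$ with disjoint supports. Here
$k+k'\le p$, and fractional orders are rounded up. The coherence of $F$ is
$M=\max_{i\ne j}|\langle f_i,f_j\rangle|$. By \cite[Section 4]{CXZ},
$\delta_k\le(k-1)M$ and $\theta_{k,k'}\le\sqrt{kk'}M$, so
\begin{equation}\label{mip}
\delta_{1.5k}+\theta_{k,1.5k}\le3kM .
\end{equation}

Limits are taken as $p\to\infty$, and all parameters may depend on $p$ unless
they are called fixed. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if
$a=O(b)$ and $b=O(a)$. Let $\phi$ and $\bPhi$ be the standard normal density and
upper tail. For $t>0$ we have $\bPhi(t)\le\phi(t)/t$, and hence
$\int_t^\infty\bPhi\le\bPhi(t)/t$. We use two standard consequences of the
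Gaussian isoperimetric and concentration inequalities \cite{Ledoux}. If
$\psi:\R^n\to\R$ is $1$-Lipschitz, $a,b\in\R$ and $x>0$, then
\begin{gather}
P(\psi(z)>b)\le\bPhi(a)\quad\Longrightarrow\quad
P(\psi(z)\ge b+x)\le\bPhi(a+x),\label{iso}\\
P(\psi(z)\ge\E\psi(z)+x)\le e^{-x^2/2}.\label{conc}
\end{gather}

The central quantity is
\begin{equation}\label{defR}
R_\lambda=\min\{\|\gamma\|_1:\ \|F^T(z-F\gamma)\|_\infty\le\lambda\}.
\end{equation}
This program is feasible, since a least squares solution satisfies the
constraint. Adding a minimizer to $\beta$ gives a feasible point of $(DS)$, so
\begin{equation}\label{excess}
\|\hat\beta\|_1\le\|\beta\|_1+R_\lambda,
\end{equation}
with equality when $\beta=0$. The reduction to bounded noise uses only the event
$R_\lambda=0$. If $(DS)$ has several solutions, our upper and lower bounds apply
to each of them.

For $t>0$ let $\cB_t=\{u\in\R^n:\|F^Tu\|_\infty\le t\}$, let $\Pi_t$ be the
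Euclidean projection onto $\cB_t$, and put $d_t=\|z-\Pi_tz\|_2$. This distance is
a $1$-Lipschitz function of $z$. Our first inequality controls $R_\lambda$ by the
distance at a lower threshold.

\begin{prop}\label{prop:dist}
If $0<t<\lambda$, then $\displaystyle R_\lambda\le\frac{d_t^2}{4(\lambda-t)}$.
\end{prop}

\pf{Proposition \ref{prop:dist}} Linear programming duality gives
\[
R_\lambda=\max\{\langle z,Fw\rangle-\lambda\|w\|_1:\ \|Gw\|_\infty\le1\}.
\]
Let $w$ be feasible and $W=\|w\|_1$. Then $\|Fw\|_2^2=\langle w,Gw\rangle\le W$
and $\langle\Pi_tz,Fw\rangle\le tW$. The objective is therefore at most
$d_t\sqrt W-(\lambda-t)W\le d_t^2/(4(\lambda-t))$. \qed

\medskip
The second inequality says that orthonormal columns maximize the mean square
distance.

\begin{prop}\label{prop:mean}
For every $F$ and $t>0$, with $g\sim N(0,1)$,
\[
\E d_t^2\le p\,\E(|g|-t)_+^2\le\frac{4p\phi(t)}{t^3}
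\qquad\mbox{and}\qquad \E R_t\le\frac{2p\bPhi(t)}{t}.
\]
\end{prop}

\pf{Proposition \ref{prop:mean}} Let
$I(z)=\{i:|\langle f_i,\Pi_tz\rangle|=t\}$. Since $\cB_t$ is convex and
symmetric, the function $z\mapsto\langle f_i,\Pi_tz\rangle$ is odd and
$1$-Lipschitz. Applying (\ref{iso}) with $a=b=0$ to this function and its
negative, we get $\E|I(z)|\le2p\bPhi(t)$.

The vector $V(z)=z-\Pi_tz$ lies in the normal cone of $\cB_t$ at $\Pi_tz$. So
$V(z)=F\gamma$ for some $\gamma$ supported on $I(z)$ with
$\gamma_i\langle f_i,\Pi_tz\rangle=t|\gamma_i|$. As $z-F\gamma\in\cB_t$,
\begin{equation}\label{normal}
\langle z,V(z)\rangle=d_t^2+t\|\gamma\|_1\ge tR_t .
\end{equation}
For $z'$ near $z$ we have $I(z')\subset I(z)$, so $V(z')$ lies in the span of
$\{f_i:i\in I(z)\}$. Also $V$ is $1$-Lipschitz. Wherever its Jacobian exists, it
thus has rank at most $|I(z)|$ and norm at most $1$, and its trace is at most
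$|I(z)|$. Gaussian integration by parts now yields
\begin{equation}\label{stein}
\E\langle z,z-\Pi_tz\rangle=\E\,{\rm div}\,V(z)\le2p\bPhi(t).
\end{equation}
With (\ref{normal}) this proves the bound on $\E R_t$.

The squared distance from a point $u$ to $\cB_1$ has gradient $2(u-\Pi_1u)$, and
its value at $u=z/t$ is $d_t^2/t^2$. The derivative of $d_t^2/t^2$ in $t$ is
therefore $-2t^{-3}\langle z,z-\Pi_tz\rangle$. Since $d_t=0$ for large $t$,
(\ref{stein}) gives
\[
\E d_t^2=2t^2\int_t^\infty\frac{\E\langle z,z-\Pi_xz\rangle}{x^3}\,dx
\le4pt^2\int_t^\infty\frac{\bPhi(x)}{x^3}\,dx\le\frac{4p\phi(t)}{t^3}.
\]
For $F=I_p$ the map $V$ is soft thresholding and (\ref{stein}) is an equality.
Hence the third expression equals $p\,\E(|g|-t)_+^2$. \qed

\medskip\noindent{\bf Remark:} The vector $z-\Pi_tz$ is the Lasso fit to pure
noise, and $d_t$ is the noise barrier of Bellec \cite{Bellec}. The divergence
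computation is the usual one for the degrees of freedom of the Lasso
\cite{ZHT,TT}, and the Lipschitz property of the fit is the key tool of
\cite{BT}. The additional step here is to bound $\E|I(z)|$ by symmetry and
isoperimetry.

\medskip
We now define the exponent that governs $P(R_\lambda\ge r)$. Given $r>0$, let
$\mu$ be the unique positive solution of
\begin{equation}\label{defmu}
p\,\phi(\mu)=r\mu^2 .
\end{equation}
Roughly, soft thresholding $p$ standard normal variables at $\mu$ leaves expected
$\ell_1$ norm $r$. Call a sequence of positive pairs $(\lambda,r)$ {\it
admissible} if
\[
\Lambda:=\mu(\lambda-\mu)\to\infty,\qquad\lambda=O(\mu),\qquad\lambda=O(r).
\]
Then $\mu\to\infty$, and (\ref{defmu}) shows that $r=o(p)$ and, eventually,
$\mu^2\le2\log p$. Put
\begin{equation}\label{defJ}
J=\max_{\mu\le\nu\le\lambda}\Big\{\sqrt{\nu^2-\mu^2}+2\sqrt{r(\lambda-\nu)}\Big\}.
\end{equation}
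From now on $\nu$ denotes the maximizer, and $\rho=1-\mu^2/\nu^2$.

\begin{prop}\label{prop:J}
{\rm (a)} For an admissible sequence and large $p$, we have $\mu<\nu<\lambda$ and
\begin{gather}
\lambda-\nu=\rho r,\qquad J=\sqrt\rho\,(\nu+2r),\qquad
\sqrt\rho\,J+\sqrt{1-\rho}\,\mu=\lambda+\rho r,\label{ident}\\
J^2\asymp\rho r^2\asymp\Lambda r/\mu,\qquad \rho\le(\lambda-\mu)/r,\qquad
1-\rho\asymp1.\label{orders}
\end{gather}
In particular $J\to\infty$ and $r/\mu=o(J^2)$. If $r/\lambda\to\infty$, then
$J^2/2\sim2r(\lambda-\mu)$.

{\rm (b)} Let $\lambda=\sqrt{2\log(p/\ell)}$ with $1\le\ell=o(p)$. Let
$r=s\lambda$, where $\ell=O(s)$ and $\log(s/\ell)=o(\lambda^2)$. Then
$(\lambda,r)$ is admissible, $\mu\sim\lambda$, and
\[
J^2/2\sim(2s+1)\log(s\lambda^3/\ell).
\]
\end{prop}
This is a calculus exercise, carried out in the Appendix.

\section{The Dantzig Selector in the Pure Noise Case}\label{sec:pure}

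We start with $\beta=0$, where the tail exponent can be found exactly. By
(\ref{excess}) the answer will also control the case of a general signal.

\begin{thm}\label{thm:main}
For every admissible sequence $(\lambda,r)$,
\[
\sup_FP(R_\lambda\ge r)=e^{-(1+o(1))J^2/2},
\]
where the supremum is over all $n$ and all $F\in\R^{n\times p}$ with unit
columns.

In particular, let $\lambda=\sqrt{2\log p}$, and let $s$ be bounded away from zero
with $\log s=o(\log p)$. Then
\[
\sup_FP(R_\lambda\ge s\lambda)=\big(s(\log p)^{3/2}\big)^{-(2s+1)(1+o(1))}.
\]
\end{thm}

For the lower bound we prove more: the $\ell_1$ mass can be forced onto a
prescribed small set of coordinates. This is what will produce large $\ell_2$
errors.

\begin{prop}\label{prop:example}
Let $(\lambda,r)$ be admissible, and let $m\ge2$ be an integer with
$m=O(r/\lambda)$. For large $p$ there is a matrix $F$ with $n=O(r^2\log^4p)$ rows
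and coherence $M\le\max\{2\rho,1/(m-1)\}$ such that, with probability at least
$e^{-(1+o(1))J^2/2}$, every minimizer $\gamma$ in (\ref{defR}) satisfies
\[
|\gamma_1|+\dots+|\gamma_m|\ge r .
\]
If $m\ge3r/\lambda$, one can require in addition that $M\le2\rho$ and that
$\|Fc\|_2^2\ge(1-2\rho)\sum_{i\le m}c_i^2$ for all $c\in\R^p$.
\end{prop}

\pf{Theorem \ref{thm:main}} The lower bound is Proposition \ref{prop:example}
with $m=2$. For the upper bound put $x=\sqrt{\nu^2-\mu^2}=\nu\sqrt\rho$ and
$b=\sqrt{8r/\mu}$. Proposition \ref{prop:mean} and (\ref{defmu}) give
$\E d_\nu^2\le(4r/\mu)e^{-x^2/2}$. By Markov's inequality,
\[
P(d_\nu>b)\le\tfrac12e^{-x^2/2}\le\bPhi(x-2).
\]
The last step is clear for $x\le2$, and for $x>2$ it follows from
$\bPhi(x-2)\ge2\phi(x)$.

By Proposition \ref{prop:dist} and (\ref{ident}), $R_\lambda\ge r$ implies
$d_\nu\ge2r\sqrt\rho$. By (\ref{orders}), $b=o(r\sqrt\rho)$ and $b=o(J)$. So for
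large $p$, (\ref{iso}) gives
\[
P(R_\lambda\ge r)\le\bPhi(x-2+2r\sqrt\rho-b)=\bPhi(J-b-2)\le e^{-(1+o(1))J^2/2},
\]
uniformly in $F$. The special case is Proposition \ref{prop:J}(b) with $\ell=1$.
\qed

\pf{Proposition \ref{prop:example}} Throughout, $p$ is large. Set
\[
\varepsilon=\Lambda^{-1/8},\qquad\eta=(1+\varepsilon)\sqrt\rho,\qquad
\kappa=\frac{\varepsilon^3\rho}{\mu^2},\qquad\tau=\mu+\frac{\log\Lambda}{2\mu}.
\]
Then $\varepsilon\to0$, and $\eta<1$ by (\ref{orders}). Also $\tau-\mu\to0$,
because $\Lambda=O(\mu^2)$.

\medskip\noindent{\it The matrix.} Let $n_1=\lceil4\kappa^{-2}\log p\rceil$.
There are unit vectors $u_{m+1},\dots,u_p\in\R^{n_1}$ with
$|\langle u_j,u_l\rangle|\le\kappa$ for $j\ne l$. Indeed, by Hoeffding's
inequality a pair of independent normalized random sign vectors violates this
with probability at most $2p^{-2}$.

In $\R^m$ take the regular simplex
$v_i=\sqrt{m/(m-1)}\,(e_i-m^{-1}{\bf 1})$, $1\le i\le m$. For the last assertion
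of the proposition take $v_i=e_i$ instead. In both cases $\|v_i\|_2=1$ and
$\|v_i\|_1\le2$. Write $\R^n$ as the orthogonal sum
$\R e_0\oplus\R^m\oplus\R^{n_1}$ and define
\[
f_i=\eta\,e_0+\sqrt{1-\eta^2}\,v_i\quad(i\le m),\qquad
f_j=\sqrt\rho\,e_0+\sqrt{1-\rho}\,u_j\quad(j>m).
\]
By (\ref{orders}), $\kappa^{-2}=O(r^2\mu^6)$, so $n=O(r^2\log^4p)$. Inner products
of distinct columns involving an index $j>m$ are at most $2\rho$ in absolute
value. Among the first $m$ columns they equal $\eta^2-(1-\eta^2)/(m-1)$ for the
simplex, and $\eta^2$ when $v_i=e_i$. As $\eta^2\le2\rho$, the bounds on $M$
follow. When $v_i=e_i$, projecting $Fc$ onto $\R^m$ gives the bound on
$\|Fc\|_2$.

\medskip\noindent{\it The event.} Let $g=\langle z,e_0\rangle$ and
$\xi_j=\langle z,u_j\rangle$, and let $\zeta$ be the component of $z$ in $\R^m$.
Define a random number $a$ by
\begin{equation}\label{defa}
\sqrt\rho\,g+\sqrt{1-\rho}\,\tau=\lambda+\rho a,
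\end{equation}
and put $K=\#\{j>m:\xi_j\ge\tau\}$ and $S=\sum_{j>m}(|\xi_j|-\tau)_+$. The three
events
\begin{gather*}
\Omega_1=\{(1+3\varepsilon)r\le a\le2r\},\qquad
\Omega_2=\{\|\zeta\|_\infty\le1\},\\
\Omega_3=\{K\ge(\varepsilon^3\rho)^{-1},\ S\le\varepsilon^3r\}
\end{gather*}
are independent. We estimate their probabilities in turn.

By (\ref{ident}) and (\ref{defa}),
\[
g=J+(a-r)\sqrt\rho-\sqrt{1-\rho}\,(\tau-\mu)/\sqrt\rho .
\]
By (\ref{orders}), $r\sqrt\rho\asymp J$ and
$(\tau-\mu)/\sqrt\rho\asymp J(\log\Lambda)/\Lambda=o(J)$. Thus $\Omega_1$ says
that $g$ lies in an interval of length greater than $1$ with left endpoint
$(1+o(1))J$. Hence $P(\Omega_1)\ge e^{-(1+o(1))J^2/2}$. Next,
$P(\Omega_2)\ge2^{-m}=e^{-o(J^2)}$.

Since $m=o(p)$ and $\phi(\tau)\sim\phi(\mu)\Lambda^{-1/2}$, (\ref{defmu}) and
(\ref{orders}) give
\[
N:=\E K=(p-m)\bPhi(\tau)\sim\varepsilon^4r\mu\asymp(\varepsilon^4\rho)^{-1},
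\qquad \E S\le2N/\tau=O(\varepsilon^4r).
\]
Plackett's identity \cite{Plackett} states that for standard normal
$\xi_j,\xi_l$ with correlation $c$,
\[
P(\xi_j\ge\tau,\xi_l\ge\tau)-\bPhi(\tau)^2
=\int_0^c\frac{e^{-\tau^2/(1+x)}}{2\pi\sqrt{1-x^2}}\,dx .
\]
Here $|c|\le\kappa$ and $\kappa\tau^2\to0$, so the right side is
$O(\kappa\tau^2\bPhi(\tau)^2)=o(\bPhi(\tau)^2)$. Therefore
${\rm Var}\,K\le N+o(N^2)=o(N^2)$. Chebyshev's inequality for $K$ and Markov's
inequality for $S$ show that $P(\Omega_3)\to1$.

The intersection of the three events has the required probability. The rest of
the proof takes place on it.

\medskip\noindent{\it A constraint on all feasible points.} Let $w\in\R^p$ be the
uniform probability vector on $\{j>m:\xi_j\ge\tau\}$. By (\ref{defa}),
$\langle w,F^Tz\rangle\ge\lambda+\rho a$. Every feasible $\gamma$ in
(\ref{defR}) therefore has $\langle Gw,\gamma\rangle\ge\rho a$. Now
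$(Gw)_i=(1+\varepsilon)\rho$ for $i\le m$, while
\[
|(Gw)_j|\le\rho+K^{-1}+\kappa\le(1+2\varepsilon^3)\rho\qquad(j>m).
\]
Writing $A=\sum_{i\le m}|\gamma_i|$ and $B=\sum_{j>m}|\gamma_j|$, we obtain
\begin{equation}\label{dual}
(1+\varepsilon)A+(1+2\varepsilon^3)B\ge a .
\end{equation}

\medskip\noindent{\it A nearly optimal point.} Define $\gamma^*$ by
\[
\gamma_j^*=\frac{{\rm sign}(\xi_j)(|\xi_j|-\tau)_+}{\sqrt{1-\rho}}\quad(j>m),
\qquad\gamma_i^*=\frac{A^*}m\quad(i\le m),
\]
where
\begin{equation}\label{Astar}
(1+\varepsilon)A^*=a+\sqrt{1-\rho}\,\frac{\kappa S}\rho-\sum_{j>m}\gamma_j^* .
\end{equation}
We have $\sum_{j>m}|\gamma_j^*|=O(\varepsilon^3r)$, and the right side of
(\ref{Astar}) is $a+O(\varepsilon^3r)$. Hence $0\le A^*\le2r$ and
\begin{equation}\label{primal}
(1+\varepsilon)\|\gamma^*\|_1\le a+O(\varepsilon^3r).
\end{equation}

We claim that $\gamma^*$ is feasible. Let $z^*=z-F\gamma^*$ and
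$g^*=\langle z^*,e_0\rangle=g-\eta A^*-\sqrt\rho\sum_{j>m}\gamma_j^*$. By
(\ref{defa}) and (\ref{Astar}),
\begin{equation}\label{gstar}
\sqrt\rho\,g^*=\lambda-\sqrt{1-\rho}\,(\tau+\kappa S).
\end{equation}
Both $\tau-\mu$ and $\kappa S\le\varepsilon^6\rho r$ are $o(\lambda-\mu)$, so
$g^*\ge0$. For $j>m$ we have $|\langle u_j,z^*\rangle|\le\tau+\kappa S$, and
(\ref{gstar}) gives $|\langle f_j,z^*\rangle|\le\lambda$. For $i\le m$,
\[
\langle f_i,z^*\rangle=\eta g^*+\sqrt{1-\eta^2}\,\langle v_i,\zeta\rangle
-(1-\eta^2)\frac{A^*}m\Big\langle v_i,\sum_{l\le m}v_l\Big\rangle .
\]
The first term lies in $[0,\lambda-2]$, since it is at most
$(1+\varepsilon)(\lambda-\sqrt{1-\rho}\,\mu)$ and
$\sqrt{1-\rho}\,\mu\asymp\lambda$. The second lies in $[-2,2]$. The subtracted
term is zero for the simplex. When $v_i=e_i$ and $m\ge3r/\lambda$, it lies in
$[0,2\lambda/3]$. So $|\langle f_i,z^*\rangle|\le\lambda$, and the claim holds.

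\medskip\noindent{\it The minimizers.} If $\gamma$ is a minimizer, then
(\ref{primal}) gives $(1+\varepsilon)(A+B)\le a+O(\varepsilon^3r)$. Subtracting
(\ref{dual}) leaves $(\varepsilon-2\varepsilon^3)B=O(\varepsilon^3r)$, that is,
$B=O(\varepsilon^2r)$. Using (\ref{dual}) once more,
\[
A\ge\frac{1+3\varepsilon-O(\varepsilon^2)}{1+\varepsilon}\,r\ge r. \qed
\]

\rem
\begin{enumerate}
\item Orthonormal columns are extremal in Proposition \ref{prop:mean}, but far
from extremal in Theorem \ref{thm:main}. For such columns $R_\lambda$ is a sum of
$p$ independent copies of $(|g|-\lambda)_+$, and
$\E e^{\lambda(|g|-\lambda)_+}\le1+e^{-\lambda^2/2}$. At the universal threshold
this gives $P(R_\lambda\ge s\lambda)\le e\,p^{-2s}$.
\item Let $\lambda=\alpha\sqrt{2\log p}$ with $\alpha>1$ fixed, and let
$s\to\infty$ with $\log s=o(\log p)$. Then $\mu\sim\sqrt{2\log p}$, and
$\sup_FP(R_\lambda\ge s\lambda)=p^{-(4\alpha(\alpha-1)+o(1))s}$. The rate is now
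polynomial in $p$, with an exponent that vanishes as $\alpha\downarrow1$.
\end{enumerate}

\section{Recovery of Sparse Signals by the Dantzig Selector}\label{sec:sparse}

We next consider the $\ell_2$ error for a sparse signal. The result to be
sharpened is the following.

\begin{thm}[Cai, Xu and Zhang \cite{CXZ}]\label{thm:CXZ}
Let $\beta$ be $k$-sparse, let $F$ satisfy (\ref{cond}), and let
$\lambda=\sqrt{2\log p}$. With probability $1-O((\log p)^{-1/2})$,
\begin{equation}\label{CXZ}
\|\hat\beta-\beta\|_2\le C_1\lambda\sqrt k,\qquad
C_1=\frac{2\sqrt3}{1-\delta_{1.5k}-\theta_{k,1.5k}} .
\end{equation}
\end{thm}

Our next theorem identifies the true failure probability, up to a constant factor
in the exponent.

\begin{thm}\label{thm:conf}
Let $\lambda=\sqrt{2\log p}$ and $\log k=o(\log p)$, and fix $C\ge1$. The
following hold for all large $p$.
\begin{enumerate}
\item[\rm(i)] For every $F$ satisfying (\ref{cond}) and every $k$-sparse $\beta$,
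inequality (\ref{CXZ}) fails with probability at most $(k\log p)^{-0.8k}$.
\item[\rm(ii)] There is a matrix $F$ with $n=O(k^2\log^5p)$ and $kM=o(1)$, and
hence with $\delta_{1.5k}+\theta_{k,1.5k}=o(1)$, such that for $\beta=0$
\[
P\Big(\|\hat\beta-\beta\|_2>C\lambda\sqrt k\ \mbox{ and }\
\|F(\hat\beta-\beta)\|_2>C\lambda\sqrt k\Big)\ge(k\log p)^{-17C^2k}.
\]
\end{enumerate}
\end{thm}

For the upper bound we need an error estimate that does not assume $\beta$ to be
feasible. Put
\[
\Delta=1-\delta_k-\theta_{k,k},\qquad Z=\|(F^Tz)_{\max(k)}\|_2 .
\]
Note that $\Delta\ge1-\delta_{1.5k}-\theta_{k,1.5k}$.

\begin{prop}\label{prop:det}
If $\Delta>0$, then for all $\beta$, $z$ and $\lambda>0$,
\[
\|\hat\beta-\beta\|_2\le\frac{\sqrt2}\Delta\left(\lambda\sqrt k+Z+
\frac{R_\lambda+2\|\beta_{-\max(k)}\|_1}{\sqrt k}\right).
\]
\end{prop}
The proof, given in the Appendix, is the argument of Cai and A.~Zhang
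\cite{CZ1} with (\ref{excess}) in place of $\|\hat\beta\|_1\le\|\beta\|_1$.

The term $Z$ has Gaussian tails. For any $t>0$ we have
$Z\le t\sqrt k+(\sum_i(|\langle f_i,z\rangle|-t)_+^2)^{1/2}$, and $Z$ is a
$\sqrt{1+\delta_k}$-Lipschitz function of $z$. So when $\Delta>0$, Proposition
\ref{prop:mean} and (\ref{conc}) give
\begin{equation}\label{Z}
\E Z\le t\sqrt k+2\sqrt{p\phi(t)/t^3},\qquad P(Z\ge\E Z+x)\le e^{-x^2/4}.
\end{equation}

\pf{Theorem \ref{thm:conf}} (i) Take $t=\lambda$ and $x=0.01\lambda\sqrt k$ in
(\ref{Z}). Then $Z\le1.02\lambda\sqrt k$ except with probability
$p^{-k/20000}$. By Theorem \ref{thm:main} with $s=0.42k$, we have
$R_\lambda\le0.42k\lambda$ except with probability $(k\log p)^{-0.82k}$. For
large $p$ these two probabilities sum to at most $(k\log p)^{-0.8k}$. Outside
the two exceptional events, (\ref{CXZ}) follows from Proposition \ref{prop:det},
because $2.44\sqrt2<2\sqrt3$.

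(ii) Let $s=5C^2k$, $r=s\lambda$ and $m=\lceil3s\rceil\le4s$, and use the second
matrix of Proposition \ref{prop:example}. Since $\mu\sim\lambda$, we have
$M\le2\rho\le2(\lambda-\mu)/r=o(1/k)$. On the event of that proposition,
\[
\Big(\sum_{i\le m}\hat\beta_i^2\Big)^{1/2}\ge\frac r{\sqrt m}
\ge\frac{\sqrt5}2\,C\lambda\sqrt k .
\]
As $\rho\to0$, both errors exceed $C\lambda\sqrt k$. Finally,
\[
J^2/2\sim(2s+1)\log(s\lambda^3)\le11C^2k\,\big(\tfrac32+o(1)\big)\log(k\log p).\qed
\]

\rem
\begin{enumerate}
\item In (ii) we have $C_1\to2\sqrt3$. So the choice $C=4$ bounds from below the
probability that (\ref{CXZ}) itself fails.
\item Compare the Lasso $\hat\beta^L$, which minimizes
$\frac12\|y-F\gamma\|_2^2+\lambda\|\gamma\|_1$ with the same $\lambda$. For
$\beta=0$ the two estimators vanish on the same event $\{z\in\cB_\lambda\}$,
whose probability tends to $1$. But $\|F\hat\beta^L\|_2=d_\lambda$, so (\ref{iso})
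gives $P(\|F\hat\beta^L\|_2>C\lambda\sqrt k)\le p^{-C^2k}$ for every $F$. Part
(ii) shows that the concentration theorem of \cite{BT} has no analogue for the
Dantzig selector, even with worse constants and even when $kM\to0$.
\item The choice $\beta=0$ is not essential. Replace $k$ of the columns $f_j$,
$j>m$, by orthonormal vectors orthogonal to all other columns. The proof of
Proposition \ref{prop:example} is unaffected, and $(DS)$ splits into two separate
programs. The lower bound then holds for every $\beta$ supported on the new
columns. Appending zero rows shows that any larger $n$ is also allowed.
\end{enumerate}

The same method describes larger errors and other thresholds.

\begin{thm}\label{thm:tail}
Let $(\lambda,r)$ be admissible.
\begin{enumerate}
\item[\rm(i)] If $r\ge k\lambda$, then uniformly over all $F$ with $\Delta>0$ and
all $k$-sparse $\beta$,
\[
P\Big(\|\hat\beta-\beta\|_2\ge\frac{11}\Delta\,\frac r{\sqrt k}\Big)
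\le e^{-(1+o(1))J^2/2}.
\]
\item[\rm(ii)] If $0<\delta<1$ and $r\ge6k\lambda/\delta$, then there is a matrix
with $\delta_{1.5k}+\theta_{k,1.5k}\le\delta$ such that for $\beta=0$
\[
P\Big(\|\hat\beta-\beta\|_2\ge\sqrt{\frac\delta5}\,\frac r{\sqrt k}\Big)
\ge e^{-(1+o(1))J^2/2}.
\]
\end{enumerate}
\end{thm}

\pf{Theorem \ref{thm:tail}} (i) Use Theorem \ref{thm:main}, and (\ref{Z}) with
$t=\mu$ and $x=\sqrt2J$. Outside an event of the stated probability,
$R_\lambda<r$ and $Z\le\mu\sqrt k+(\sqrt2+o(1))J$. Since $\mu\le\lambda\le r/k$,
we have $J\le\lambda+2\sqrt{r\lambda}\le3r/\sqrt k$. Proposition \ref{prop:det}
then bounds the error by $(6+3\sqrt2+o(1))\,r/(\Delta\sqrt k)$.

(ii) Apply Proposition \ref{prop:example} with
$m=1+\lceil3k/\delta\rceil\le5k/\delta\le r/\lambda$. Both $1/(m-1)$ and
$2\rho\le2\lambda/r$ are at most $\delta/(3k)$, so (\ref{mip}) gives the
condition on $F$. On the event of the proposition,
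$\|\hat\beta\|_2\ge r/\sqrt m$. \qed

\rem
\begin{enumerate}
\item Fix $\delta\in(0,1)$ and take the universal threshold. Let $t$ exceed a
constant depending on $\delta$, with $\log(tk)=o(\log p)$. Over matrices with
$\delta_{1.5k}+\theta_{k,1.5k}\le\delta$, the worst-case probability of an error
at least $t\lambda\sqrt k$ is $(tk\log p)^{-\Theta(tk)}$. The exponent is nearly
linear in $t$, where a Gaussian tail would be quadratic.
\item Feasibility of $\beta$ is not needed for a good risk bound either. Let
$k\le p/2$, $\Delta>0$ and $\lambda\ge\sqrt{2\log(p/k)}$. Then
$p\phi(\lambda)\le0.4k$ and $\lambda^3\ge1.6$. So Proposition \ref{prop:mean}
gives $\E R_\lambda\le k$, and (\ref{Z}) gives $\E Z\le(\lambda+1)\sqrt k$. By
Proposition \ref{prop:det}, for every $\beta$,
\[
\E\|\hat\beta-\beta\|_2\le\frac{2\sqrt2}\Delta
\Big((\lambda+1)\sqrt k+k^{-1/2}\|\beta_{-\max(k)}\|_1\Big).
\]
Thus $\log p$ can be lowered to $\log(p/k)$ under the sharp condition of
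\cite{CZ1} alone. For earlier work on thresholds below the universal one, see Ye
and C.-H.~Zhang \cite{YZ} and, for the Lasso, \cite{Bellec,BLT}. For $k=o(p)$,
the tails at $\lambda=\sqrt{2\log(p/k)}$ follow from Theorem \ref{thm:tail} and
Proposition \ref{prop:J}(b) with $\ell=k$.
\end{enumerate}

\subsection*{The exact exponent under mutual incoherence}

Theorems \ref{thm:conf} and \ref{thm:tail} leave open a constant factor in the
exponent of the $\ell_2$ error. When the matrices are constrained by their
coherence, this factor can be determined for large errors.

\begin{thm}\label{thm:MIP}
Let $(\lambda,r)$ be admissible, and let $k\ge1$ and $m$ be integers with
$k=o(m)$ and $m=o(r/\lambda)$. Then
\[
\sup P\big(\|\hat\beta-\beta\|_2\ge r/\sqrt m\big)=e^{-(2+o(1))\,r(\lambda-\mu)},
\]
where the supremum is over all $F$ with $M\le1/(m-1)$ and all $k$-sparse $\beta$.
For $\lambda=\sqrt{2\log p}$ and $r=s\lambda$ with $\log s=o(\log p)$, the right
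side is $\big(s(\log p)^{3/2}\big)^{-(2+o(1))s}$.
\end{thm}

\pf{Theorem \ref{thm:MIP}} Here $r/\lambda\to\infty$, so
$J^2/2\sim2r(\lambda-\mu)$. For large $p$ we have $2\rho\le2\lambda/r\le1/(m-1)$,
and Proposition \ref{prop:example} gives the lower bound.

For the upper bound fix $\omega\in(0,1)$. Proposition \ref{prop:mean} gives
$\E d_\mu\le2\sqrt{r/\mu}=o(J)$. By (\ref{conc}), the event
\[
d_\mu^2\le4(1-\omega)r(\lambda-\mu)
\]
fails with probability at most $e^{-(2-2\omega+o(1))r(\lambda-\mu)}$. We work on
this event. Then $R_\lambda\le(1-\omega)r$ by Proposition \ref{prop:dist}. Let
$h=\hat\beta-\beta$. Splitting $h$ along the support of $\beta$ and using
(\ref{excess}), we get
\begin{equation}\label{h1}
\|h\|_1\le2\sqrt k\,\|h\|_2+(1-\omega)r .
\end{equation}
Also
\[
\|Fh\|_2^2=\langle Fh,z\rangle-\langle Fh,y-F\hat\beta\rangle
\le d_\mu\|Fh\|_2+(\mu+\lambda)\|h\|_1,
\]
so $\|Fh\|_2^2\le d_\mu^2+4\lambda\|h\|_1\le4\lambda(r+\|h\|_1)$. As in Donoho,
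Elad and Temlyakov \cite{DET}, expanding the square gives
$\|Fh\|_2^2\ge(m\|h\|_2^2-\|h\|_1^2)/(m-1)$. With $X=\sqrt m\,\|h\|_2$, the last
two estimates yield
\[
X^2\le\|h\|_1^2+4m\lambda(r+\|h\|_1).
\]
Suppose $X\ge r$. Then (\ref{h1}) gives $\|h\|_1\le(1-\omega+o(1))X$, and
$m\lambda=o(X)$. Hence $X^2\le((1-\omega)^2+o(1))X^2$, which is impossible for
large $p$. So $X<r$ on our event. As $\omega$ is arbitrary, the upper bound
follows. The last statement is Proposition \ref{prop:J}(b). \qed

\section{Recovery of Sparse Signals under an $\ell_2$ Constraint}\label{sec:l2}

The second estimator studied in \cite{CXZ} is a solution $\hat\beta^{\ell_2}$ of
\[
\min\|\gamma\|_1\quad\mbox{subject to}\quad
\|y-F\gamma\|_2\le\epsilon_n:=\sqrt{n+2\sqrt{n\log n}} .
\]
It is proved there that if (\ref{cond}) holds, $\beta$ is $k$-sparse and
$\|z\|_2\le\epsilon_n$, then
\[
\|\hat\beta^{\ell_2}-\beta\|_2\le D_1\epsilon_n,\qquad
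D_1=\frac{2\sqrt2(1+\delta_{1.5k})}{1-\delta_{1.5k}-\theta_{k,1.5k}},
\]
and that $P(\|z\|_2>\epsilon_n)\le1/n$. In contrast with the Dantzig selector,
this estimator can be arbitrarily inaccurate on almost all of the discarded
event.

\begin{thm}\label{thm:l2}
Let $n\le p$, $n\to\infty$, $k\log p=o(\sqrt{n/\log n})$ and $C\ge1$. Then
\[
\sup P\big(\|\hat\beta^{\ell_2}-\beta\|_2>CD_1\epsilon_n\big)
\sim P(\|z\|_2>\epsilon_n)\sim\frac1{2n\sqrt{\pi\log n}},
\]
where the supremum is over all $F\in\R^{n\times p}$ of rank $n$ satisfying
(\ref{cond}) and all $k$-sparse $\beta$.
\end{thm}

\pf{Theorem \ref{thm:l2}} By the result just quoted, the supremum is at most
$P(\chi_n^2>\epsilon_n^2)$. By \cite{BDDW} there is a matrix with
$n_0=O(k\log p)$ rows, entries $\pm n_0^{-1/2}$ and $\delta_{3k}<1/2$. It
satisfies (\ref{cond}), because $\theta_{k,k'}\le\delta_{k+k'}$. Append $n-n_0$
zero rows. The result is a limit of matrices $F_l$ of rank $n$ with unit columns.
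For large $l$ these satisfy (\ref{cond}), and $D_1$ stays bounded.

Let $F_l'$ and $z'$ consist of the last $n-n_0$ rows of $F_l$ and $z$, and take
$\beta=0$. Every feasible $\gamma$ satisfies
$\|F_l'\gamma\|_2\ge\|z'\|_2-\epsilon_n$. Since $F_l'\to0$, the error tends to
infinity with $l$ whenever $\|z'\|_2>\epsilon_n$. By Fatou's lemma the supremum
is at least $P(\chi_{n-n_0}^2>\epsilon_n^2)$.

Cram\'er's theorem \cite[Chapter VIII]{Petrov} gives
$P(\chi_N^2>N+x\sqrt{2N})\sim\bPhi(x)$ when $N\to\infty$ and
$0\le x=o(N^{1/6})$. For both $N=n$ and $N=n-n_0$, the relevant value is
$x=\sqrt{2\log n}+o((\log n)^{-1/2})$. So both probabilities are asymptotic to
$1/(2n\sqrt{\pi\log n})$. \qed

\section{Appendix}

\pf{Proposition \ref{prop:J}} (a) The function in (\ref{defJ}) is strictly
concave, with derivative $+\infty$ at $\mu$ and $-\infty$ at $\lambda$. Its
maximizer is therefore unique and interior, and it satisfies
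$\nu^2/(\nu^2-\mu^2)=r/(\lambda-\nu)$. This says that $\lambda-\nu=\rho r$, and
$J=\sqrt\rho(\nu+2r)$ follows. Since $\mu=\sqrt{1-\rho}\,\nu$,
\[
\sqrt\rho\,J+\sqrt{1-\rho}\,\mu=\nu+2\rho r=\lambda+\rho r .
\]
Directly from (\ref{defJ}),
\[
2\sqrt{r(\lambda-\mu)}\le J\le(2\sqrt r+\sqrt{2\lambda})\sqrt{\lambda-\mu}.
\]
As $\lambda=O(r)$, this gives $J^2\asymp r(\lambda-\mu)=\Lambda r/\mu$. It also
gives the asymptotic formula when $r/\lambda\to\infty$. Finally,
$J=\sqrt\rho(\nu+2r)\asymp r\sqrt\rho$, $\rho r\le\lambda-\mu$ and
$1-\rho\ge\mu^2/\lambda^2$.

(b) Equation (\ref{defmu}) reads
\[
\tfrac12(\lambda^2-\mu^2)=\log\big(\sqrt{2\pi}\,s\lambda\mu^2/\ell\big).
\]
The left side minus the right side is decreasing in $\mu$. For large $p$ it is
negative at $\lambda$, and positive at $(1-\omega)\lambda$ for any fixed
$\omega\in(0,1)$. So $\mu<\lambda$ and $\mu\sim\lambda$. It follows that
$\Lambda\sim\frac12(\lambda^2-\mu^2)\sim L:=\log(s\lambda^3/\ell)\to\infty$, and
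the sequence is admissible. At the point $\mu+x(\lambda-\mu)$, $0\le x\le1$, the
function in (\ref{defJ}) equals
\[
(1+o(1))\big(\sqrt{2xL}+2\sqrt{s(1-x)L}\big),
\]
uniformly in $x$. By the Cauchy--Schwarz inequality, the maximum over $x$ of the
second factor is $\sqrt{(2+4s)L}$. \qed

\pf{Proposition \ref{prop:det}} Let $h=\hat\beta-\beta$,
$Q=R_\lambda+2\|\beta_{-\max(k)}\|_1$, $h_0=h_{\max(k)}$, $h_1=h-h_0$ and
$x=\|h_0\|_2$. Let $T$ index the $k$ largest entries of $\beta$. By
(\ref{excess}) and the triangle inequality,
$\sum_{i\notin T}|h_i|\le\sum_{i\in T}|h_i|+Q$. This remains true when $T$ is
replaced by the indices of the $k$ largest entries of $h$. Hence
\begin{equation}\label{cone}
\|h_1\|_1\le\sqrt k\,x+Q,\qquad\|h_1\|_\infty\le x/\sqrt k .
\end{equation}
Put $\alpha=x/\sqrt k+Q/k$. Then $h_1$ belongs to the polytope of vectors $u$ that
vanish on the support of $h_0$ and satisfy $\|u\|_\infty\le\alpha$ and
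$\|u\|_1\le k\alpha$. The vertices of this polytope are $k$-sparse and have
$\ell_2$ norm at most $\alpha\sqrt k$. By convexity,
\[
|\langle Fh_0,Fh_1\rangle|\le\theta_{k,k}\,x\,(x+Q/\sqrt k).
\]
Since $Gh=F^Tz-F^T(y-F\hat\beta)$, we also have
$\langle Fh_0,Fh\rangle\le x(Z+\lambda\sqrt k)$. Inserting both bounds in
$(1-\delta_k)x^2\le\langle Fh_0,Fh\rangle-\langle Fh_0,Fh_1\rangle$ gives
\[
\Delta x\le\lambda\sqrt k+Z+\theta_{k,k}Q/\sqrt k .
\]
By (\ref{cone}),
\[
\|h\|_2^2\le x^2+\|h_1\|_\infty\|h_1\|_1\le2x^2+\frac{xQ}{\sqrt k}
\le2\Big(x+\frac Q{4\sqrt k}\Big)^2 .
\]
The proposition follows, because $\theta_{k,k}+\Delta/4\le1$. \qed

\end{document}
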